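\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\Cabs}{C_{\mathrm{abs}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textit{#1}\ }

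\title{A Single-Supermartingale Proof of High-Probability\\
Last-Iterate Guarantees for Two-Point Zeroth-Order SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ye's high-probability last-iterate theorem for
same-sample two-point Gaussian zeroth-order SGD on smooth, strongly convex
problems with sub-Gaussian gradient noise. The proof shows that an affine
function of the optimality gap, raised to the power \(\log(1/\delta)\), is a
supermartingale, and then applies Ville's inequality once. It recovers the full
theorem, for all horizons and confidence levels, with explicit constants. The
bound is also sharper. For fixed problem parameters, with probability at least
\(1-\delta\),
\[
f(\bx_k)-f(\bx^*)
=\cO\!\left(\frac{(d+\log(1/\delta))\,\log((T+T_0)/\delta)}{k+T_0}\right)
\qquad\text{for all }k\le T,
\]
where \(T_0=32dL/\mu\) is the stepsize offset. In particular, the
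\(\widetilde\cO(d/\varepsilon)\) oracle complexity holds with no condition
relating the dimension, the accuracy, and the confidence level.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\RR^d} f(\bx)=\EE_\xi[f(\bx;\xi)]
\end{equation}
when an algorithm can evaluate \(f(\cdot;\xi)\) but cannot differentiate it. A
standard remedy is to take a finite difference along a random direction and to
step along that direction \citep{ghadimi2013,nesterov2017}. For smooth, strongly
convex \(f\) and sub-Gaussian gradient noise, \citet[Theorem~1]{ye2026b} proved a
high-probability bound on all iterates of such a method up to a horizon \(T\).
It gives the last-iterate rate \(\widetilde\cO(d/T)\) when the stepsize offset
dominates certain logarithmic terms.

That proof unrolls the descent recursion, which leaves each noise term
multiplied by a product of later random contraction factors. The products are
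controlled by concentration bounds that are uniform over all time intervals. The
signed noise is controlled by enlarging the filtration and peeling over its
variance. An induction on the intersection of the resulting events finishes the
argument.

For first-order SGD there is a shorter route: after a deterministic correction,
the exponential of the rescaled gap \(\Delta_t=f(\bx_t)-f(\bx^*)\) is a
supermartingale \citep{chen2025}. Random directions obstruct this route. The
direction may be almost orthogonal to the gradient, so the decrease in the
log-moment generating function at a parameter \(\lambda\) does not remain
proportional to \(\lambda\Delta_t\) when \(\lambda\Delta_t\) is large.

We avoid the obstruction by using a power in place of the exponential. For
positive numbers \(Y,Y',p\),
\begin{equation}\label{eq:power}
(Y'/Y)^p\le\exp\bigl(p\,(Y'-Y)/Y\bigr),
\end{equation}
because \(y\le e^{y-1}\). Thus, to control the \(p\)-th power of a positive
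process, one needs the exponential moment of its increment only at the parameter
\(p/Y\). This parameter becomes small exactly when the gap becomes large, so the
difficult regime never occurs.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item We prove Theorem~1 of \citet{ye2026b} in full from a one-step estimate and
Ville's inequality. The recursion is never unrolled, and the proof needs no
union bound, peeling, or induction over good events.
\item The same proof improves the bound. A factor exponential in
\(\log(1/\delta)/T_0\) becomes linear, and the product of the horizon and
confidence logarithms becomes their sum. The restrictions \(d\ge2\) and
\(\bx_0\ne\bx^*\) are not needed.
\item The normalized direction enters only through its second and fourth
moments, so spherical, Rademacher, and coordinate directions are covered too.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states
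the results. Section~\ref{sec:analysis} constructs the supermartingale, and
Section~\ref{sec:general} treats other direction laws. The appendix states
Ville's inequality and proves the three lemmas of Section~\ref{sec:analysis}.

\subsection{Related Work}

\paragraph{Stochastic zeroth-order methods.}
Expected-error bounds for randomized finite differences were developed by
\citet{ghadimi2013}, \citet{duchi2015}, and \citet{nesterov2017}. For
norm-normalized steps, \citet{ye2026a} obtained high-probability bounds without
noise and with bounded noise. The noiseless bound there loses
\(\cO(\log(1/\delta))\) iterations to unlucky directions, and a similar time
shift appears in our weights. The closest work is \citet{ye2026b}, from which we
take the algorithm, the assumptions, and the target theorem. Our descent lemma
is a rearrangement of Lemma~1 of that paper, and our treatment of the squared
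noise uses the convexity argument of its Lemma~5. Both are reproved here.

\paragraph{High-probability stochastic approximation.}
Recursions for the moment generating function of the SGD error appear in
\citet{harvey2019}, \citet{madden2020}, and \citet{bajovic2022}.
\citet{chen2023} and \citet{chen2025} combine such recursions with Ville's
inequality to obtain bounds that are uniform in time. Our Lemma~\ref{lem:step}
is a random-direction counterpart of Lemma~1 of \citet{chen2025} and uses the
same Cauchy--Schwarz split. Two further ingredients are familiar. Adding the
remaining drift to a potential is the device of \citet{robbins1971}, and high
moments are a common tool for random products and multiplicative noise
\citep{durmus2021,huang2022}. What we add is the potential in
Eq.~\eqref{eq:Y}, and the observation that Eq.~\eqref{eq:power} makes the
one-step estimate sufficient. Table~\ref{tab:compare} compares the two
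zeroth-order analyses.

\begin{table}[tb]
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Reference} & \textbf{Argument} &
\textbf{Bound on \(\max_{k\le T}(k+T_0)\Delta_k\)}\\ \hline
\citet{ye2026b} & Interval scans, stitching, induction &
\(\cO\bigl(d\,e^{\cO(\Gamma/T_0)}\Lambda\Gamma\bigr)\)\\
This paper & One supermartingale &
\(\cO\bigl(d\,(1+p/T_0)(\Lambda+p)\bigr)\)\\ \hline
\end{tabular}
\caption{Bounds for Algorithm~\ref{alg:zo} at confidence \(1-\delta\), with
\(L,\mu,\sigma,\Delta_0\) fixed. Here \(p=\log(1/\delta)\),
\(\Lambda=\log(T+T_0)\), and \(\Gamma\ge1+p\) is defined in
Section~\ref{sec:main}.}
\label{tab:compare}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

Algorithm~\ref{alg:zo} is the method of \citet{ye2026b}, with the same
parameters. All directions \(\bu_t\) and samples \(\xi_t\) are mutually
independent.

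\begin{algorithm}[ht]
\caption{Two-Point Gaussian Zeroth-Order SGD with a Shared Sample}
\label{alg:zo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a deterministic point \(\bx_0\) and a horizon \(T\).
\STATE Let \(T_0=32dL/\mu\) and \(\alpha=1/\sqrt{d(T+T_0)}\).
\FOR{\(t=0,\dots,T-1\)}
\STATE Sample \(\bu_t\sim\mathcal N(0,\bm I_d)\) and \(\xi_t\), and let
\(\eta_t=4d/[\mu(t+T_0)\norm{\bu_t}^2]\).
\STATE \(\displaystyle\bx_{t+1}=\bx_t-\eta_t\,
\frac{f(\bx_t+\alpha\bu_t;\xi_t)-f(\bx_t-\alpha\bu_t;\xi_t)}{2\alpha}\,\bu_t\).
\ENDFOR
\STATE \textbf{Output:} \(\bx_T\).
\end{algorithmic}
\end{algorithm}

Let \(\bx^*\) minimize \(f\), and write \(T_t:=t+T_0\) and
\(\Delta_t:=f(\bx_t)-f(\bx^*)\). Let \(\cF_t\) be generated by
\((\bu_j,\xi_j)_{j<t}\), and put \(\EE_t:=\EE[\,\cdot\mid\cF_t]\). Under
\(\EE_t\), the point \(\bx_t\) is fixed, while \(\bu_t\) and \(\xi_t\) remain
independent and keep their laws.

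\subsection{Assumptions}

The following conditions are those of \citet{ye2026b}. They are in force
throughout.

\begin{assumption}\label{ass:f}
There are \(L\ge\mu>0\) such that, for all \(\bx,\by\in\RR^d\),
\[
\frac\mu2\norm{\by-\bx}^2
\le f(\by)-f(\bx)-\ip{\nabla f(\bx),\by-\bx}
\le\frac L2\norm{\by-\bx}^2 .
\]
\end{assumption}

\begin{assumption}\label{ass:oracle}
The gradient \(\nabla f(\bx;\xi)\) is jointly measurable, is \(L\)-Lipschitz in
\(\bx\) for almost every \(\xi\), and satisfies
\(\EE_\xi\nabla f(\bx;\xi)=\nabla f(\bx)\) for all \(\bx\).
\end{assumption}

\begin{assumption}\label{ass:noise}
There is \(\sigma>0\) such that, for every \(\bx\), the noise
\(\be=\nabla f(\bx)-\nabla f(\bx;\xi)\) satisfies
\begin{equation}\label{eq:noise}
\EE\exp(\theta\norm{\be}^2)\le\exp(\theta\sigma^2),
\qquad 0\le\theta<\sigma^{-2}.
\end{equation}
\end{assumption}

Note that \(T_0\ge32d\). Minimizing the lower bound on \(f(\by)\) in
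Assumption~\ref{ass:f} over \(\by\) gives the Polyak--{\L}ojasiewicz inequality
\begin{equation}\label{eq:PL}
\norm{\nabla f(\bx_t)}^2\ge2\mu\Delta_t .
\end{equation}

\section{Main Results}\label{sec:main}

For \(0<\delta<1\), define
\[
p:=\log\frac1\delta,\qquad
\Lambda:=\log(T+T_0),\qquad
\rho:=1+\frac{6p+1}{T_0},\qquad
M:=\frac{64dL\sigma^2}{\mu^2}+\frac{2dL^2}{\mu}.
\]

\begin{theorem}[Time-uniform last-iterate bound]\label{thm:main}
Let \(d\ge1\), \(T\ge1\), and \(0<\delta<1\), and let
Assumptions~\ref{ass:f}--\ref{ass:noise} hold. With probability at least
\(1-\delta\), the iterates of Algorithm~\ref{alg:zo} satisfy
\begin{equation}\label{eq:main}
\Delta_k\le e\rho\,\frac{T_0\Delta_0+M(p+\Lambda)}{k+T_0+6p}
\qquad\text{for all }k=0,\dots,T.
\end{equation}
\end{theorem}

To state Ye's theorem in its original form, put
\[
J_T:=1+\left\lceil\log_2\frac{T(T+T_0)}{T_0}\right\rceil,\qquad
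\Gamma:=1+\log\frac1\delta+\log J_T+\log(e+T_0),
\]
and let \(c_\delta:=\Gamma/\Lambda\), \(\Theta_T:=\Lambda\Gamma\), and
\(c_\rho:=2\exp(2C\Gamma/T_0)\). In \citet{ye2026b}, \(\Gamma\) is written
\(\Gamma_T(\delta)\), and \(C\) and \(\Cabs\) are sufficiently large universal
constants.

\begin{corollary}[Theorem~1 of \citealp{ye2026b}]\label{cor:ye}
In the setting of Theorem~\ref{thm:main}, take any \(C\ge1\) and
\(\Cabs\ge200\), and let
\begin{equation}\label{eq:cC}
\begin{aligned}
\cC:=\max\Bigg\{&\frac{8c_\rho T_0\Delta_0}{d\Theta_T},\quad
\frac{\Cabs L\sigma^2c_\rho^2}{\mu^2}\Big(1+\frac{c_\delta}{T_0}\Big),\quad
\frac{\Cabs Lc_\rho\sigma^2}{\mu^2\Gamma}\Big(1+\frac{dc_\delta}{T_0}\Big),\\
&\frac{\Cabs c_\rho(1+c_\delta)}{\Gamma}
\Big(1+\frac{L^2}{\mu}+\frac{L^3}{\mu^2}\Big)\Bigg\}.
\end{aligned}
\end{equation}
With probability at least \(1-\delta\), we have
\(\Delta_k\le\cC d\Theta_T/(k+T_0)\) for all \(k=0,\dots,T\). In particular, on
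this event and for fixed \(L,\mu,\sigma\),
\begin{equation}\label{eq:bigO}
\Delta_T\le\frac{\cC d\Theta_T}{T+T_0}
=\cO\left(\frac{c_\rho T_0\Delta_0}{T+T_0}
+c_\rho^2\,\frac{d\Lambda\Gamma}{T+T_0}\Big(1+\frac{\Gamma}{T_0}\Big)\right).
\end{equation}
\end{corollary}

\begin{corollary}[Oracle complexity at every accuracy]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, let \(\varepsilon>0\) and
\(R:=e\rho/\varepsilon\). If
\[
T\ge2R\bigl[T_0\Delta_0+Mp+M\log(1+2RM)\bigr],
\]
then \(\PP(\Delta_T\le\varepsilon)\ge1-\delta\). Thus
\(\widetilde\cO(d/\varepsilon)\) function evaluations suffice for fixed
\(L,\mu,\sigma,\Delta_0\).
\end{corollary}

\begin{proof}
The inequality \(\log y\le y\) at \(y=(T+T_0)/(2RM)\) gives
\(RM\Lambda\le(T+T_0)/2+RM\log(2RM)\). Hence
\(R[T_0\Delta_0+M(p+\Lambda)]\le T+T_0\), and Eq.~\eqref{eq:main} applies.
\end{proof}

\begin{remark}[Range of validity]
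The rate and complexity corollaries of \citet{ye2026b} assume
\(\Gamma\lesssim T_0\) in order to bound \(c_\rho\). In fixed dimension this
limits both the horizon and the confidence level. Our factor \(\rho\) is
independent of \(T\) and linear in \(\log(1/\delta)\), so no such assumption is
needed.
\end{remark}

\section{Convergence Analysis by a Power Supermartingale}\label{sec:analysis}

The three lemmas of this section each concern a single iteration; their proofs
are in Appendix~\ref{app:proofs}. Fix \(t<T\). Suppressing the index \(t\), write
\[
h:=\frac{4d}{\mu T_t}\le\frac1{8L},\qquad
\bv:=\frac{\bu_t}{\norm{\bu_t}},\qquad
s:=\ip{\bv,\nabla f(\bx_t)},\qquad
z:=\ip{\bv,\nabla f(\bx_t)-\nabla f(\bx_t;\xi_t)}.
\]

\begin{lemma}[Descent]\label{lem:descent}
Almost surely, \(\Delta_{t+1}-\Delta_t\le A+B\), where
\[
A:=-\frac h4s^2+hsz,\qquad
B:=Lh^2z^2+\frac{L^2\norm{\bu_t}^2}{\mu T_t^2}.
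\]
\end{lemma}

Here \(A\) contains the progress and the signed noise, while \(B\) contains the
squared noise and the smoothing bias.

\subsection{One-Step Exponential Moment}

Parts (a) and (b) of the next lemma handle \(A\), and part (c) handles \(B\).

\begin{lemma}[Elementary moment bounds]\label{lem:moments}
Let \(\bu\sim\mathcal N(0,\bm I_d)\) and \(\bv=\bu/\norm{\bu}\). Let \(\be\) be
a centered random vector that is independent of \(\bu\) and satisfies
Eq.~\eqref{eq:noise}. For every fixed \(\ba\in\RR^d\):
\begin{enumerate}[(a)]
\item \(\EE\exp\ip{\ba,\be}\le\exp(\sigma^2\norm{\ba}^2)\);
\item \(\EE\exp(-\ip{\ba,\bv}^2)\le\exp\bigl(-m/(1+3m)\bigr)\), where
\(m=\norm{\ba}^2/d\);
\item \(\EE\exp\bigl(\theta\ip{\bv,\be}^2+\theta'\norm{\bu}^2\bigr)
\le\exp(2\theta\sigma^2/d+2\theta'd)\) for \(0\le\theta<\sigma^{-2}\) and
\(0\le\theta'\le1/4\).
\end{enumerate}
\end{lemma}

The Cauchy--Schwarz inequality combines these bounds into the only property of
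the algorithm that we use below.

\begin{lemma}[One-step estimate]\label{lem:step}
If \(\lambda\) is \(\cF_t\)-measurable and \(0<\lambda\le T_t/M\), then
\begin{equation}\label{eq:step}
\EE_t\exp\bigl(\lambda(\Delta_{t+1}-\Delta_t)\bigr)
\le\exp\left(-\frac{\lambda\Delta_t}{T_t+6\lambda\Delta_t}
+\frac{\lambda M}{T_t^2}\right).
\end{equation}
\end{lemma}

The term \(6\lambda\Delta_t\) in the denominator is the cost of the random
direction. Our choice of \(\lambda\) will keep it at most \(6p+1\) on every
trajectory.

\subsection{Supermartingale Proof of Theorem~\ref{thm:main}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let \(w_t:=T_t+6p\), so that \(w_{t+1}=T_t+6p+1\le\rho T_t\). Define the
positive adapted process
\begin{equation}\label{eq:Y}
Y_t:=w_t\Delta_t+\rho M\Bigg(p+\sum_{j=t}^{T-1}\frac1{T_j}\Bigg),
\qquad t=0,\dots,T.
\end{equation}
We show that \(Y_t^p\) is a supermartingale.

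\proofstep{Choice of the parameter.}
Fix \(t<T\) and set \(\lambda:=pw_{t+1}/Y_t\). The bounds \(Y_t\ge\rho Mp\) and
\(Y_t\ge w_t\Delta_t\) give, respectively,
\[
\lambda\le\frac{w_{t+1}}{\rho M}\le\frac{T_t}{M}
\qquad\text{and}\qquad
T_t+6\lambda\Delta_t\le T_t+6p+\frac{6p}{w_t}\le w_{t+1}.
\]
Lemma~\ref{lem:step} therefore yields
\begin{equation}\label{eq:D}
\EE_t\,e^{\lambda D}\le1,\qquad\text{where }
D:=\Delta_{t+1}-\Delta_t+\frac{\Delta_t}{w_{t+1}}-\frac{M}{T_t^2}.
\end{equation}

\proofstep{Supermartingale property.}
Since \(w_{t+1}=w_t+1\) and \(\rho\ge w_{t+1}/T_t\),
\[
Y_{t+1}-Y_t=w_{t+1}(\Delta_{t+1}-\Delta_t)+\Delta_t-\frac{\rho M}{T_t}
\le w_{t+1}D .
\]
By Eq.~\eqref{eq:power}, \((Y_{t+1}/Y_t)^p\le e^{\lambda D}\). Hence
\(\EE_tY_{t+1}^p\le Y_t^p\) by Eq.~\eqref{eq:D}. As \(Y_0\) is deterministic,
this also proves integrability.

\proofstep{Maximal inequality.}
Ville's inequality (Lemma~\ref{lem:ville}), applied to \(Y_t^p\), gives
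\[
\PP\Big(\max_{k\le T}Y_k\ge eY_0\Big)\le e^{-p}=\delta .
\]
Outside this event, \(w_k\Delta_k\le Y_k\le eY_0\) for all \(k\le T\). Finally,
\(w_0\le\rho T_0\) and
\(\sum_{j=0}^{T-1}1/T_j\le\int_{T_0-1}^{T+T_0}dy/y\le\Lambda\), so
\(Y_0\le\rho[T_0\Delta_0+M(p+\Lambda)]\). This proves Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ye}]
It remains only to compare constants. Put \(y:=2\Gamma/T_0\). From
\(\Gamma\ge1+p\), \(ey\le e^y\), and \(c_\rho\ge2e^y\), we obtain
\[
e\rho\le e+3ey\le(e+3)e^y\le3c_\rho .
\]
Thus Eq.~\eqref{eq:main} implies, for all \(k\le T\),
\[
T_k\Delta_k\le3c_\rho T_0\Delta_0
+192c_\rho\frac{dL\sigma^2}{\mu^2}(\Gamma+\Lambda)
+6c_\rho\frac{dL^2}{\mu}(\Gamma+\Lambda).
\]
We compare these terms with the first, second, and fourth entries of
Eq.~\eqref{eq:cC}. For the middle term, use \(c_\rho\ge2\) and
\(\Gamma+\Lambda\le\Theta_T\), which holds because \(\Gamma,\Lambda\ge2\). For
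the last term, use \(\Gamma+\Lambda=(1+c_\delta)\Theta_T/\Gamma\). The result is
\[
T_k\Delta_k\le\Big(\frac38+\frac{96}{\Cabs}+\frac6{\Cabs}\Big)\cC d\Theta_T
\le\cC d\Theta_T .
\]
Since \(c_\delta\le\Gamma\) and \(d\le T_0\), each of the last three entries of
Eq.~\eqref{eq:cC} is \(\cO(c_\rho^2(1+\Gamma/T_0))\). This gives
Eq.~\eqref{eq:bigO}.
\end{proof}

\section{General Direction Laws}\label{sec:general}

Section~5 of \citet{ye2026b} describes the new scan and projection estimates
that other direction laws would require in that framework. In the present
argument, it is enough to compute two moments.

\begin{proposition}\label{prop:directions}
In Algorithm~\ref{alg:zo}, replace the Gaussian law by any law such that
\(\norm{\bu}^2=d\) almost surely, \(\EE\,\bu\bu^\top=\bm I_d\), and
\(\EE\ip{\ba,\bu}^4\le\kappa\norm{\ba}^4\) for all \(\ba\). Then
Theorem~\ref{thm:main} holds with \(6p\) replaced by \(2\kappa p\), both in
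\(\rho\) and in Eq.~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:descent} and~\ref{lem:moments}(a) do not involve the direction
law. Lemma~\ref{lem:moments}(c) holds because \(\EE\,\bv\bv^\top=\bm I_d/d\) and
\(\norm{\bu}^2=d\). The proof of Lemma~\ref{lem:moments}(b) gives that bound with
\(\kappa\) in place of \(3\). Hence Lemma~\ref{lem:step} holds with \(2\kappa\)
in place of \(6\), and the proof of Theorem~\ref{thm:main} applies with
\(w_t=T_t+2\kappa p\).
\end{proof}

One may take \(\kappa=3\) for Rademacher vectors and for the uniform law on the
sphere of radius \(\sqrt d\). For a uniformly chosen coordinate vector scaled by
\(\sqrt d\), one may take \(\kappa=d\). Since \(T_0\ge32d\), the rate is
\(\widetilde\cO(d/T)\) in all three cases.

\section{Conclusion}

The high-probability last-iterate theorem for two-point zeroth-order SGD follows
from the one-step estimate in Eq.~\eqref{eq:step} and the fact that \(Y_t^p\) is
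a supermartingale. Taking a power adapts the exponential parameter to the
current gap, so the random contraction and the oracle noise can be averaged
within the same iteration. We have not tried to optimize the term
\(\log(T+T_0)\); for first-order SGD, the sharp time-uniform dependence is an
iterated logarithm \citep{chen2025}.

\appendix

\section{A Useful Lemma}

\begin{lemma}[Ville's inequality; \citealp{ville1939}]\label{lem:ville}
Every nonnegative supermartingale \(Z_0,\dots,Z_T\) satisfies
\(\PP(\max_{k\le T}Z_k\ge y)\le\EE Z_0/y\) for all \(y>0\).
\end{lemma}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of the Descent Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By Assumption~\ref{ass:oracle}, each value \(f(\bx_t\pm\alpha\bu_t;\xi_t)\) is
within \(L\alpha^2\norm{\bu_t}^2/2\) of its linearization at \(\bx_t\). The
update can therefore be written as
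\[
\bx_{t+1}=\bx_t-h(s-z+b)\bv,\qquad |b|\le L\alpha\norm{\bu_t}/2 .
\]
Apply Assumption~\ref{ass:f}, and then use \(-sb\le(s^2+b^2)/2\),
\((s-z+b)^2\le4s^2+2z^2+4b^2\), and \(Lh\le1/8\):
\begin{align*}
\Delta_{t+1}-\Delta_t
&\le-hs(s-z+b)+\frac{Lh^2}{2}(s-z+b)^2\\
&\le-\frac h4s^2+hsz+Lh^2z^2+hb^2 .
\end{align*}
Since \(\alpha^2\le1/(dT_t)\), we have
\(hb^2\le L^2\norm{\bu_t}^2/(\mu T_t^2)\).
\end{proof}

\subsection{Proofs for the One-Step Exponential Moment}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(a) This is a standard argument
\citep[proof of Proposition~2.5.2]{vershynin2018}; see also
\citet[Lemma~2.1]{liu2023}. Put \(r:=\sigma^2\norm{\ba}^2\). If \(r<1\), the
inequality \(e^y\le y+e^{y^2}\) and \(\EE\be=0\) give
\(\EE e^{\ip{\ba,\be}}\le\EE e^{\norm{\ba}^2\norm{\be}^2}\le e^r\).
If \(r\ge1\), the inequality \(\ip{\ba,\be}\le r/2+\norm{\be}^2/(2\sigma^2)\)
gives \(\EE e^{\ip{\ba,\be}}\le e^{(r+1)/2}\le e^r\).

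\medskip\noindent
(b) Assume \(\ba\ne0\) and put \(X:=\ip{\ba,\bv}^2\). Since \(\bv\) is uniform on
the unit sphere, \(\EE X=m\) and \(\EE X^2=3\norm{\ba}^4/[d(d+2)]\le3m^2\). By
Cauchy--Schwarz,
\[
m^2\le\EE\Big[\frac X{1+X}\Big]\,\EE[X(1+X)]
\le\EE\Big[\frac X{1+X}\Big](m+3m^2).
\]
Hence
\[
\EE e^{-X}\le\EE\frac1{1+X}\le1-\frac m{1+3m}\le\exp\Big(-\frac m{1+3m}\Big).
\]

\noindent
(c) Given \(\be\ne0\), the ratio \(\zeta:=\ip{\bv,\be}^2/\norm{\be}^2\) lies in
\([0,1]\) and has mean \(1/d\). Convexity gives
\(e^{\zeta y}\le1+\zeta(e^y-1)\). Take \(y=\theta\norm{\be}^2\), and average
first over \(\bv\) and then over \(\be\), the case \(\be=0\) being trivial:
\[
\EE e^{\theta\ip{\bv,\be}^2}\le1+\frac{e^{\theta\sigma^2}-1}{d}
\le e^{2\theta\sigma^2/d}.
\]
The last step uses \(e^y-1\le2y\) on \([0,1]\). The radius \(\norm{\bu}\) is
independent of \((\bv,\be)\), and
\(\EE e^{\theta'\norm{\bu}^2}=(1-2\theta')^{-d/2}\le e^{2\theta'd}\) for
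\(0\le\theta'\le1/4\). Multiplying the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on \(\cF_t\), which fixes \(\lambda\) and \(\bx_t\). The hypothesis
\(\lambda\le T_t/M\) and the two summands of \(M\) give
\begin{equation}\label{eq:small}
\lambda h\sigma^2\le\frac{4d\sigma^2}{\mu M}\le\frac{\mu}{16L}\le\frac1{16},
\qquad
\frac{2\lambda L^2}{\mu T_t^2}\le\frac{2L^2}{\mu MT_t}\le\frac1{dT_t}\le\frac14 .
\end{equation}

\proofstep{Progress and signed noise.}
First average over \(\xi_t\) with \(\bu_t\) fixed. Lemma~\ref{lem:moments}(a)
with \(\ba=2\lambda hs\bv\), together with Eq.~\eqref{eq:small}, gives
\[
\EE_te^{2\lambda A}
\le\EE_t\exp\Big(-\frac{\lambda h}{2}s^2+4\lambda^2h^2\sigma^2s^2\Big)
\le\EE_t\exp\Big(-\frac{\lambda h}{4}s^2\Big).
\]
Next apply Lemma~\ref{lem:moments}(b) with
\(\ba=\frac12\sqrt{\lambda h}\,\nabla f(\bx_t)\). By Eq.~\eqref{eq:PL},
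\(m=\lambda\norm{\nabla f(\bx_t)}^2/(\mu T_t)\ge2\lambda\Delta_t/T_t\). Since
\(m/(1+3m)\) increases with \(m\),
\[
\EE_te^{2\lambda A}\le\exp\Big(-\frac{2\lambda\Delta_t}{T_t+6\lambda\Delta_t}\Big).
\]

\proofstep{Squared noise and smoothing bias.}
Apply Lemma~\ref{lem:moments}(c) with \(\theta=2\lambda Lh^2\le\lambda h/4\) and
\(\theta'=2\lambda L^2/(\mu T_t^2)\). Both are admissible by
Eq.~\eqref{eq:small}, and so
\[
\EE_te^{2\lambda B}
\le\exp\left(\frac{\lambda}{T_t^2}
\Big(\frac{64dL\sigma^2}{\mu^2}+\frac{4dL^2}{\mu}\Big)\right)
\le\exp\Big(\frac{2\lambda M}{T_t^2}\Big).
\]
By Lemma~\ref{lem:descent} and Cauchy--Schwarz,
\(\EE_te^{\lambda(\Delta_{t+1}-\Delta_t)}
\le(\EE_te^{2\lambda A})^{1/2}(\EE_te^{2\lambda B})^{1/2}\).
Substituting the last two displays proves Eq.~\eqref{eq:step}.
\end{proof}

\end{document}
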